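# An Analysis of Weighted and Layered Least Squares Methods under Convex Constraints: a Smoothed Bound without Condition Numbers and Sharp Worst-Case Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the weighted least squares (WLS) problem $\min_{x\in X}\sum_{i=1}^p\|D_i(A_ix-b_i)\|^2$ over a closed convex set $X$, where the $D_i$ are positive diagonal matrices and the $m\times n$ matrix $A=[A_1;\ldots;A_p]$ has full column rank. We compare its solution with the layered least squares (LLS) solution, which minimizes the $p$ terms lexicographically. For $X=\Re^n$, Kitahara and Tsuchiya showed that the two solutions differ by $O(g^{-2})$, where $g$ is the gap between consecutive blocks of weights. Their constant involves condition numbers of $A$ but not the weights. Under a second-order cone constraint, the difference need not even tend to zero.

Our main theorem shows that a random perturbation of the data restores the rate and removes all condition numbers. Let $X$ be any closed convex subset of the unit ball, and fix the proportions of the weights within each block. Add Gaussian noise of variance $\sigma^2\le1$ to a matrix $[A,b]$ whose rows have norm at most one. Then, with probability at least $1-\delta$, the two solutions differ by $O(m^{15}\sigma^{-4}\delta^{-5}g^{-2})$ for all $g\geq1$, with an absolute constant.

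We also analyze the worst case, uniformly in the weights. For polyhedra the rate is $g^{-2}$, with an explicit constant. For convex polynomial constraints and bounded data the optimal rate is $g^{-2/(2\Delta-1)}$, where $\Delta$ is the product of the (at most $n-1$) largest degrees. For compact $X$ we give a necessary and sufficient condition for uniform convergence.

## 1 Introduction

Let $X\subseteq\Re^n$ be a nonempty closed convex set. We deal with the constrained weighted least squares (WLS) problem

$$\min_{x\in X}\ \sum_{i=1}^pF_i(x),\qquad F_i(x)=\|D_i(A_ix-b_i)\|^2, \tag{1}$$

where each $D_i$ is a positive definite diagonal matrix. Put $A=[A_1;\ldots;A_p]\in\Re^{m\times n}$ and $b=[b_1;\ldots;b_p]$. We assume that $A$ has full column rank, so (1) has a unique solution $x_W=x_W(b)$. The blocks of rows are called *layers*. The *gap* of the weights is

$$g=\min_{1\le i<p}\ \min(D_i)/\max(D_{i+1}),$$

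where min and max refer to diagonal entries. We always assume $g\ge1$.

A large gap is meant to give each layer priority over the later ones. Strict priority is expressed by the following procedure.

**The Layered Least Squares (LLS) Method over $X$**

(1) Set $X_0=X$.

(2) For $i=1,\ldots,p$, let $X_i$ be the set of minimizers of $F_i$ over $X_{i-1}$.

(3) Output the unique point $x_L=x_L(b)$ of $X_p$.

The question of this paper is how large $g$ must be for $x_W$ to be close to $x_L$.

For $X=\Re^n$ the answer is well understood. The two-layer case includes the classical method of weighting for equality constraints [19]. Vavasis and Ye [20] introduced LLS for their interior-point method and proved that $x_W\to x_L$ when the proportions within each $D_i$ are fixed. Kitahara and Tsuchiya [12] proved

$$\|A(x_W-x_L)\|=O(\bar\chi_A^{2p+3}g^{-2}\|b\|), \tag{2}$$

where $\bar\chi_A$ is the supremum of the norms of all diagonally weighted projections onto the range of $A$. The weights enter (2) only through $g$. This rests on Dikin's theorem [5, 17] that $\bar\chi_A$ is finite; see [8] for other classes of weight matrices.

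The purpose of [12] was to justify exchanging WLS and LLS as models. Two obstacles remain to such use.

The first is that models have constraints. Layered problems with inequalities are standard in robot control [6], and weighted substitutes for them have been built from exact penalty functions [14]. For squared residuals we know of no counterpart of (2) with inequality constraints. In fact, Example 2.1 shows that $x_W$ may fail to converge to $x_L$ for an open set of vectors $b$.

The second obstacle is the size of the constant. Even for Gaussian matrices, the estimate of [18] is a polynomial bound on $\log\bar\chi_A$, so (2) guarantees accuracy only for an exponentially large gap.

We obtain the following results.

1. **Arbitrary convex constraints (Theorem 5.1).** Let $X$ lie in the unit ball, and fix the proportions within each $D_i$. Let $[A,b]$ be a Gaussian perturbation, of variance $\sigma^2\le1$, of a matrix whose rows have norm at most one. With probability at least $1-\delta$,
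$$\|x_W-x_L\|\le c\,m^{15}\sigma^{-4}\delta^{-5}g^{-2}$$
for all scalings of the blocks with $g\ge1$. The constant $c$ is absolute.

2. **Convex polynomial constraints (Theorems 3.1 and 4.2).** Let the constraints have degrees $d_1\ge\cdots\ge d_q$, and put $\Delta=d_1\cdots d_{\min(q,n-1)}$. On bounded sets of $b$, the maps $b\mapsto x_W(b)$ are bounded and Hölder continuous with exponent $1/\Delta$, uniformly in the weights. This extends Dikin's theorem. It gives $\|x_W-x_L\|=O(g^{-2/(2\Delta-1)})$ uniformly in the weights, and this exponent is optimal. No constraint qualification is needed.

3. **Polyhedra (Theorem 4.1).** For $X=\{x:Qx\le u\}$ and $g>1$,
$$\|A(x_W-x_L)\|\le\bar\chi_{[A;Q]}^3\,\mathrm{dist}(b,AX)/(g^2-1).$$

4. **A characterization (Theorem 4.3).** For compact $X$, convergence is uniform over all layerings, weights and bounded $b$ exactly when every row submatrix of $A$ is an open map from $X$ onto its image.

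The first bound does not depend on $X$ at all. It applies equally to a box, to a polytope with exponentially many facets, and to a set defined by matrix inequalities. Its random model is that of smoothed analysis [16]. The proof uses a quantitative form, polynomial in the dimension, of the almost-everywhere regularity of monotone maps due to Mignot [13] and Alberti and Ambrosio [1].

The second result combines Hoffman's bound [11] with the exchange argument used in proximity theorems for separable convex minimization [10]. Repeated extraction of roots, and the chain of constraints in our lower bound, are familiar from error bounds for convex inequality systems [3, 21].

Section 2 collects elementary facts and gives the counterexample. Section 3 develops continuity bounds that are independent of the weights. Section 4 treats the worst case. Section 5 proves the main theorem and does not depend on Sections 3 and 4.

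## 2 The layered least squares method over a convex set

### 2.1 Hybrid solutions

We write $a_j^T$ for the rows of $A$, $\beta_j$ for the entries of $b$, and $r_j(x)=a_j^Tx-\beta_j$. Let $W_i=D_i^2$ and $W=\mathrm{diag}(W_1,\ldots,W_p)=\mathrm{diag}(w_1,\ldots,w_m)$. For a set $S$ of rows, $A_S$ is the corresponding submatrix. A *layering* is an ordered partition of the rows. Norms are Euclidean or spectral.

Every set $X$ in this paper is compact or is defined by finitely many convex polynomial inequalities. In both cases the minima in the LLS method are attained; for the second case see [2]. By strict convexity, $X_i$ is the set of points of $X$ at which $A_1x,\ldots,A_ix$ take certain fixed values.

**Lemma 2.1** *The point $x_L(b)$ is an iterated limit of WLS solutions $x_W(b)$, along weights that do not depend on $b$.*

Proof. Merge the last two layers, giving them the weights $tD_{p-1}$ and $D_p$. The resulting LLS solution $x_t$ minimizes $t^2F_{p-1}+F_p$ over $X_{p-2}$. Comparison with $x_L$ gives

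$$F_p(x_t)\le F_p(x_L),\qquad F_{p-1}(x_t)\le F_{p-1}(x_L)+t^{-2}F_p(x_L).$$

Hence $x_t$ stays bounded as $t\to\infty$, and its only cluster point is $x_L$. The claim follows by induction on $p$. □

Thus a norm bound or a modulus of continuity that holds for WLS under all weights also holds for LLS.

For $0\le k<p$, let $x^{(k)}$ be the LLS solution obtained after merging layers $k+1,\ldots,p$ without changing their weights. Then $x^{(0)}=x_W$ and $x^{(p-1)}=x_L$.

**Lemma 2.2** *Let $1\le k<p$ and $h=x^{(k)}-x^{(k-1)}$. Then*

$$\|A_kh\|^2\le g^{-2}\|Ax^{(k-1)}-b\|\,\|Ah\|. \tag{3}$$

*Moreover, consider the two-layer problem obtained by merging layers $1,\ldots,k$ and merging layers $k+1,\ldots,p$. Each $x\in\{x^{(k-1)},x^{(k)}\}$ is its LLS solution for the right-hand side*

$$[A_1x;\ldots;A_kx;b_{k+1};\ldots;b_p],$$

*and these two right-hand sides are at distance $\|A_kh\|$.*

Proof. Both points lie in $X_{k-1}$, so $A_ih=0$ for $i<k$. On this set, $x^{(k-1)}$ minimizes $\sum_{i\ge k}F_i$ and $x^{(k)}$ minimizes $F_k$. Adding the two first-order conditions yields

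$$(A_kh)^TW_kA_kh\le\sum_{i>k}(A_ix^{(k-1)}-b_i)^TW_iA_ih,$$

which implies (3). Each of the two points minimizes $\sum_{i>k}F_i$ among the points of $X$ that share its values of $A_1x,\ldots,A_kx$. This proves the second assertion. □

### 2.2 Failure of convergence

**Example 2.1** Let $A=I$, with three layers of one row each and $(D_1,D_2,D_3)=(g^3,g^2,1)$. Let

$$X=\{x\in\Re^3:\ x_2^2\le x_1x_3,\ \ 0\le x_1,x_3\le1\},\qquad b\in[-2,-1]\times[1,2]\times[-1,0].$$

The set $X$ is a truncated second-order cone, and $x_L=0$. We claim that the third coordinate of $x=x_W$ equals $1$ for every $g\ge25$.

Let $\Phi$ be the objective of (1) minus its value at $0$. With $t=g^{-2}/4$ we have $\Phi(t^2,t,1)\le4-g^2/4<-6g$.

Suppose $x_3<1$. Then $(x_1/s,x_2,sx_3)$ is feasible for $s$ slightly larger than $1$. Differentiation at $s=1$ gives

$$g^6(x_1-\beta_1)x_1\le(x_3-\beta_3)x_3\le2.$$

Hence $x_1\le2g^{-6}$ and $x_2\le\sqrt2g^{-3}$. It follows that $\Phi(x)\ge-2g^4\beta_2x_2\ge-6g$, which contradicts optimality.

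## 3 Continuity bounds independent of the weights

### 3.1 A condition number for polyhedra

For a subspace $L\subseteq\Re^m$, let $P_{L,W}$ be the projection onto $L$ in the inner product defined by $W$. Put $\bar\chi(L)=\sup_W\|P_{L,W}\|$, where $W$ ranges over positive diagonal matrices, with the convention $\bar\chi(\{0\})=1$. Thus $\bar\chi_A=\bar\chi(\mathrm{Im}\,A)$.

This number is finite [5, 17], and $\bar\chi(L^\perp)=\bar\chi(L)$ [9]. Since $(I-P_{L,W})^T=P_{L^\perp,W^{-1}}$, we also have $\|I-P_{L,W}\|\le\bar\chi(L)$.

**Definition 3.1** *For a polyhedron $K\subseteq\Re^m$, let $\bar\chi_K=\max_F\bar\chi(L_F)$. Here $F$ ranges over the nonempty faces of $K$, and $L_F$ is the subspace parallel to $F$.*

**Proposition 3.1** *Let $X=\{x:Qx\le u\}$ and $K=AX$. Then the following statements hold.*

*(a) $\bar\chi_K\le\bar\chi_{[A;Q]}$.*

*(b) The maps $b\mapsto Ax_W(b)$ and $b\mapsto Ax_W(b)-b$ are $\bar\chi_K$-Lipschitz.*

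*(c) $\|Ax_L-b\|\le\bar\chi_K\,\mathrm{dist}(b,K)$.*

*(d) Let $\nu$ lie in the normal cone $N_K(y)$, and let $J$ be a set of indices. Then some $\nu'\in N_K(y)$ satisfies $\nu'_J=\nu_J$ and $\|\nu'\|\le\bar\chi_K\|\nu_J\|$.*

Proof. (a) Every $L_F$ has the form $A(\ker Q_I)$. Consider the unconstrained LLS problem whose layers are $Q_I$, $A$ and the remaining rows of $Q$, with right-hand side $[0;b;0]$. The vector $P_{L_F,W}b$ is part of its fitted vector, so Lemma 2.1 gives (a).

(b) If $Ax_W(b)$ lies in the relative interior of $F$, it is the weighted projection of $b$ onto the affine hull of $F$. Each of the two maps is therefore a continuous selection from finitely many affine $\bar\chi_K$-Lipschitz maps.

(c) Apply (b) to $b$ and its nearest point in $K$, and use Lemma 2.1.

(d) Take the shortest $\nu'\in N_K(y)$ with $\nu'_J=\nu_J$. It lies in the relative interior of a face of $N_K(y)$, and that face spans $L_F^\perp$ for some face $F$ of $K$. Hence $\nu'$ is also the shortest vector of $L_F^\perp$ with the prescribed entries. It is thus the fitted vector of a two-layer problem over $L_F^\perp$ with right-hand side $[\nu_J;0]$. Lemma 2.1 gives the bound. □

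### 3.2 Convex polynomial constraints

In this subsection,

$$X=\{x:f_l(x)\le u_l,\ l=1,\ldots,q\},\qquad \Delta=d_1\cdots d_{\min(q,n-1)}, \tag{4}$$

where the $f_l$ are convex polynomials of degrees $d_1\ge\cdots\ge d_q\ge1$. The letter $C$ denotes constants that depend only on $A$, the $f_l$ and a given radius $R$.

Suppose a convex polynomial $f$ is affine on one line. Then its epigraph contains a line, so $f$ is affine with the same slope on every parallel line. Such directions form a subspace. Let $P$ be the orthogonal projection onto its orthogonal complement. Then

$$f(z)=f(Pz)+\ell^Tz$$

for some vector $\ell$. We write $P_l$ and $\ell_l$ for these objects when $f=f_l$. Also put

$$B_f(z',z)=f(z')-f(z)-\nabla f(z)^T(z'-z).$$

**Lemma 3.1** *Let $f$ be a convex polynomial of degree $d\ge2$, and let $R>0$. There is $\kappa>0$ such that, for all $\|z\|\le R$ and all $z'$,*

$$\min\{B_f(z',z),B_f(z,z')\}\ge\kappa\min\{t^2,t^d\},\qquad t=\|P(z'-z)\|.$$

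Proof. We may assume $z'=z+tv$ with $v$ a unit vector in $\mathrm{Im}\,P$. The polynomial $\varphi(s)=v^T\nabla^2f(z+sv)v$ is nonnegative, has degree at most $d-2$, and is not identically zero. By compactness, its largest coefficient in absolute value is bounded away from zero, uniformly in $z$ and $v$.

The two quantities to be bounded are

$$t^2\int_0^1(1-s)\varphi(ts)\,ds\qquad\text{and}\qquad t^2\int_0^1s\,\varphi(ts)\,ds.$$

Each integral is a weighted $L^1$ norm of $s\mapsto\varphi(ts)$. All norms on polynomials of degree at most $d-2$ are equivalent, so each integral is at least a positive constant times $\min\{1,t^{d-2}\}$. □

The next lemma moves two feasible points toward each other while keeping prescribed rows fixed.

**Lemma 3.2** *Let $x,x'\in X$ and $h=x'-x$. Let $S$ be a set of rows, and suppose that $\|x\|\le R$ and $\|A_Sh\|\le R$. Then there is a vector $v$ with the following properties.*

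*(a) $A_Sv=0$, and $(a_j^Tv)(a_j^Th)\ge0$ for all $j$.*

*(b) $x+tv\in X$ and $x'-tv\in X$ for all small $t>0$.*

*(c) $\|h-v\|\le C\|A_Sh\|^{1/\Delta}$.*

Proof. If $A_Sh=0$, take $v=h$. Otherwise $\dim\ker A_S\le n-1$. For a set $T$ of constraints, define

$$V_T=\{v:A_Sv=0,\ P_lv=0\ (l\in T)\},\qquad \eta_T=\|A_Sh\|+\sum_{l\in T}\|P_lh\|.$$

We start with $T=\emptyset$ and enlarge $T$, keeping $\eta_T$ bounded by a constant.

Given $T$, consider the polyhedral cone of vectors $v\in V_T$ that satisfy

- $\mathrm{sign}(a_j^Th)\,a_j^Tv\ge0$ for all $j$;
- $\ell_l^Tv\le0$ for each $l\in T$ active at $x$;
- $\ell_l^Tv\ge0$ for each $l\in T$ active at $x'$.

Let $v$ be the point of this cone nearest to $h$, and put $e=h-v$. For $l\in T$, the points $P_lx$ and $P_lx'$ are bounded, so

$$|\ell_l^Th-(f_l(x')-f_l(x))|\le C\|P_lh\|.$$

Thus $h$ violates each relation defining the cone by at most $C\eta_T$. Only finitely many such linear systems can occur. Hoffman's bound [11] therefore gives $\|e\|\le C\eta_T$.

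The vector $v$ satisfies (a). Each $f_l$ with $l\in T$ is affine along $v$, so these constraints hold at both points in (b). If all other constraints hold there too, we stop. Otherwise some $l\notin T$ falls under one of two cases.

In the first case, $l$ is active at $x$ and $\nabla f_l(x)^Tv\ge0$. Then

$$B_{f_l}(x',x)\le-\nabla f_l(x)^Te\le C\eta_T.$$

In the second case, $l$ is active at $x'$ and $\nabla f_l(x')^Tv\le0$. Since $x+e=x'-v$, we obtain

$$B_{f_l}(x+e,x')\le f_l(x+e)-f_l(x)\le C\eta_T.$$

If $P_l$ vanishes on $V_T$, then $\|P_lh\|=\|P_le\|\le C\eta_T$. If it does not, then $d_l\ge2$, and we apply Lemma 3.1 at the bounded point $x$ or $x+e$. It bounds $\|P_lh\|$ or $\|P_lv\|$ by $C\eta_T^{1/d_l}$, and in either case $\|P_lh\|\le C\eta_T^{1/d_l}$.

Now add $l$ to $T$. The new value of $\eta_T$ is at most $C\eta_T^{1/d_l}$ if $\dim V_T$ decreases, and at most $C\eta_T$ otherwise. The process stops after at most $q$ steps, of which at most $n-1$ decrease the dimension. The final vector $v$ therefore satisfies (c). □

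**Theorem 3.1** *Let $X$ be given by (4) and contain a point of norm at most $R$. Then, for all weights and all $\|b\|,\|b'\|\le R$,*

$$\|x_W(b)\|\le C,\qquad\|x_W(b)-x_W(b')\|\le C\|b-b'\|^{1/\Delta}.$$

*The same bounds hold for $x_L$, for every layering.*

Proof. Put $x=x_W(b)$, $x'=x_W(b')$ and $h=x'-x$. Suppose for the moment that $\|x\|$ is bounded by a constant. Let

$$S=\{j:|a_j^Th|\le|\beta'_j-\beta_j|\}.$$

Then $\|A_Sh\|\le\|b-b'\|$. Take $v$ from Lemma 3.2, with a suitably enlarged radius. By property (b) and the optimality of $x$ and $x'$,

$$\sum_{j\notin S}w_j\,\bigl(a_j^Th-(\beta'_j-\beta_j)\bigr)\,a_j^Tv\le0.$$

The middle factor is nonzero and has the sign of $a_j^Th$, so every term is nonnegative. Hence $Av=0$ and $v=0$. Property (c) now gives $\|h\|\le C\|b-b'\|^{1/\Delta}$.

Apply this estimate first with the right-hand side $Ax^0$ in place of $b$, where $x^0\in X$ and $\|x^0\|\le R$. The corresponding solution is $x^0$, so we obtain the first bound. The temporary assumption then holds in general, which gives the second bound. Lemma 2.1 transfers both to $x_L$. □

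## 4 Analysis of the worst case

### 4.1 Polyhedra

**Theorem 4.1** *Let $X$ be a polyhedron, $K=AX$ and $g>1$. Then*

$$\|A(x_W-x_L)\|\le\frac{\bar\chi_K^2\sqrt{\bar\chi_K^2-1}}{g^2-1}\ \mathrm{dist}(b,K). \tag{5}$$

Proof. Put $y=Ax_L$, $s=y-b$ and $\tau=\sqrt{\bar\chi_K^2-1}$. Subscripts in this proof denote blocks.

The optimality condition for layer $k$ provides a vector $\nu^k\in N_K(y)$ with $\nu^k_k=-W_ks_k$ and $\nu^k_i=0$ for $i>k$. By Proposition 3.1(d), we may assume $\|\nu^k_i\|\le\tau\|W_ks_k\|$ for $i<k$.

Define $b'=y+W^{-1}\sum_k\nu^k$. Then $W(b'-y)\in N_K(y)$, which means that $x_L(b)=x_W(b')$. Moreover,

$$\|b'_i-b_i\|=\Bigl\|W_i^{-1}\sum_{k>i}\nu_i^k\Bigr\|\le\tau\sum_{k>i}g^{-2(k-i)}\|s_k\|.$$

Young's convolution inequality gives $\|b'-b\|\le\tau\|s\|/(g^2-1)$. Parts (b) and (c) of Proposition 3.1 complete the proof. □

The constant in (5) is asymptotically attained. Take $X=\Re$, $A=[1;\tau]$ with $\tau\ge1$, $b=[0;1]$ and $(D_1,D_2)=(g,1)$. The ratio of the two sides is then $(g^2-1)/(g^2+\tau^2)$.

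### 4.2 Convex polynomial constraints

**Theorem 4.2** *Let $X$ be given by (4) and contain a point of norm at most $R$, and let $\|b\|\le R$. For every layering and all weights with gap $g\ge1$,*

$$\|x_W-x_L\|\le C\,g^{-2/(2\Delta-1)},$$

*where $C$ depends only on $A$, $f_1,\ldots,f_q$ and $R$. For every $n\ge2$, $q\ge1$ and every list of degrees, each even or equal to $1$, there is an instance for which this exponent cannot be improved.*

Proof. By Theorem 3.1, all the points $x^{(k)}$ are bounded, and so are the right-hand sides in Lemma 2.2. Apply Theorem 3.1 to these right-hand sides, with a larger radius. Together with (3), this gives for $h=x^{(k)}-x^{(k-1)}$

$$\|h\|\le C\|A_kh\|^{1/\Delta}\le C\,(g^{-2}\|h\|)^{1/(2\Delta)}.$$

Hence $\|h\|\le Cg^{-2/(2\Delta-1)}$. Summing over the at most $m-1$ values of $k$ proves the bound.

For optimality, put $s=\min(q,n-1)$ and take the constraints

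$$x_{l+1}^{d_l}\le x_l\quad(l\le s),\qquad x_1^{d_l}\le1\quad(l>s).$$

Let $A=I$ and $b=e_{s+1}$. The first layer consists of the first row, with $D_1=g$, and $D_2=I$. The LLS solution has $x_1=0$, and therefore $x_{s+1}\le0$.

Now put $t=(2g^2)^{-1/(2\Delta-1)}$. Consider the feasible point with $x_{s+1}=t$, $x_l=x_{l+1}^{d_l}$ for $l\le s$, and all other entries zero. For large $g$, its objective value is at most

$$g^2t^{2\Delta}+1-2t+nt^2\le1-t.$$

So the WLS solution has $(1-x_{s+1})^2\le1-t$, and hence $x_{s+1}\ge t/2$. □

In particular, in dimension $n>q$ the worst-case rates for $q=1,2,3$ convex quadratic constraints are $g^{-2/3}$, $g^{-2/7}$ and $g^{-2/15}$. Additional linear constraints do not change these rates.

### 4.3 General compact sets

**Theorem 4.3** *For a compact convex set $X$, the following conditions are equivalent.*

*(a) For every set $S$ of rows, the map $A_S:X\to A_SX$ is open. That is, if $x,z^k\in X$ and $A_Sz^k\to A_Sx$, then there are $x^k\in X$ with $A_Sx^k=A_Sz^k$ and $x^k\to x$.*

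*(b) On each bounded set, the maps $b\mapsto x_W(b)$ have a modulus of continuity common to all weights.*

*(c) As $g\to\infty$, we have $\|x_W-x_L\|\to0$ uniformly over all layerings, all weights with gap at least $g$, and all $b$ in any bounded set.*

Proof. Assume (a), and suppose that (b) fails. Then there are weights $W^k$ and two sequences of right-hand sides with a common limit $b$ whose solutions satisfy $y^k\to y$ and $y'^k\to y'\ne y$. Put $h=y'-y$ and $S=\{j:a_j^Th=0\}$. Scale the weights so that $\max_{j\notin S}w^k_j=1$, and pass to a subsequence on which $w^k_j\to w_j$ for $j\notin S$.

By (a), there are $x^k\in X$ with $x^k\to y'$ and $A_Sx^k=A_Sy^k$. The first-order condition at $y^k$ in the direction $x^k-y^k$ gives, in the limit,

$$\sum_{j\notin S}w_jr_j(y)\,a_j^Th\ge0.$$

Symmetrically, $\sum_{j\notin S}w_jr_j(y')\,a_j^Th\le0$. Subtraction yields $\sum_{j\notin S}w_j(a_j^Th)^2\le0$, a contradiction.

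Next assume (b). By compactness and (3), $\|A_kh\|=O(1/g)$ uniformly. Lemmas 2.1 and 2.2 then give (c).

Finally assume (c). Condition (a) is trivial if $S$ is empty or contains all rows. Otherwise use $S$ and its complement as two layers, with weights $gI$ and $I$. The map $x_L$ is a locally uniform limit of continuous maps, so it is continuous. The points $x^k=x_L([A_Sz^k;A_{S^c}x])$ satisfy (a). □

**Corollary 4.1** *Let $X$ be a compact convex set with nonempty interior. Then conditions (a)–(c) hold for almost every $A\in\Re^{m\times n}$, $m\ge n$.*

Proof. We use the theorem on sharp shadow boundaries ([7]; see [15, Section 2.3]). It states that, for almost every subspace of a given dimension, each translate that meets $X$ but not its interior meets $X$ in a single point.

Hence, for almost every $A$, every $S$ and every $x\in X$, one of two alternatives holds. Either $x$ is the only point of $X$ with the value $A_Sx$, or $A_Sx$ is interior to $A_SX$. In the first case $z^k\to x$ by compactness. In the second case we can write $A_Sz^k=A_S((1-t_k)x+t_ky^k)$ with $y^k\in X$ and $t_k\to0$. Both cases give (a). □

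## 5 Smoothed analysis for arbitrary convex sets

In this section $X$ lies in the unit ball, $0<\sigma\le1$ and $0<\delta<1$. The letter $c$ denotes absolute constants. A random vector or matrix is *$\sigma$-Gaussian* if its entries are independent normal variables with variance $\sigma^2$ and arbitrary means.

We shall show that $x_W$ and $x_L$ solve one auxiliary problem at two parameter values that are $O(g^{-2})$ apart. Its solutions depend on the parameter through an almost monotone map, so we first study such maps.

### 5.1 Monotone maps at a random point

**Lemma 5.1** *Let $M\ge1$. Suppose that $G$ assigns to each $z\in\Re^N$ a nonempty set of vectors of norm at most $M$, and that*

$$(\xi-\xi')^T(z-z')\ge-2\|z-z'\|^2\qquad(\xi\in G(z),\ \xi'\in G(z')). \tag{6}$$

*If $z$ is $\sigma$-Gaussian, then with probability at least $1-\delta$,*

$$\|\xi-\xi'\|\le\frac{cN^{7/2}M}{\sigma\delta}\,\|z-z'\|\qquad\text{for all } z'\in\Re^N,\ \xi\in G(z),\ \xi'\in G(z').$$

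Proof. Choose $T(z)\in G(z)+3z$ for every $z$. The map $T$ is strongly monotone. In particular it is continuous almost everywhere [1], and hence measurable. Convolution with a symmetric smooth kernel preserves strong monotonicity and the bound $\|T(z)-3z\|\le M$.

*Step 1.* Suppose that $T$ is smooth. We claim that, whatever the mean of $z$,

$$\mathbf E\,|\partial_jT_k(z)|\le9M/\sigma\qquad\text{for all } j,k. \tag{7}$$

We have $\partial_jT_j\ge0$, and Gaussian integration by parts gives $\mathbf E\,\partial_jT_j\le3+M/\sigma\le4M/\sigma$.

For $j\ne k$, fix all other coordinates, and let $J$ be the Jacobian of the planar map $(z_j,z_k)\mapsto(T_j,T_k)$. The symmetric part of $J$ is positive semidefinite. Also, $\det J$ is the determinant of the symmetric part plus the square of the off-diagonal entry of the skew part. Therefore

$$|\partial_jT_k|\le\tfrac12\operatorname{tr}J+\sqrt{\det J}.$$

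The planar map is injective, and it sends a disc of radius $\rho$ into a disc of radius $M+3\rho$. So the integral of $\det J$ over the first disc is at most $2\pi M^2+18\pi\rho^2$.

The planar Gaussian density is a mixture of indicator functions of concentric discs. The mixing measure has total mass $1/(2\pi\sigma^2)$, and $\pi\rho^2$ has integral $1$ with respect to it. Hence

$$\mathbf E\det J\le M^2/\sigma^2+18\le19M^2/\sigma^2,$$

and (7) follows.

*Step 2.* Define

$$H_{jk}(z)=\sup_{\rho\in\mathbb Q\setminus\{0\}}\frac{|T_k(z+\rho e_j)-T_k(z)|}{|\rho|}.$$

We claim that

$$\Pr(H_{jk}>s)\le72M/(\sigma s). \tag{8}$$

We may assume $s\ge5M/\sigma$. The quotients with $|\rho|\ge\sigma$ then do not exceed $s$.

Again suppose first that $T$ is smooth. Fix all coordinates except $z_j$. Let $\gamma$ be the density of $z_j$, and let $\phi=|\partial_jT_k|$ on this line. If $H_{jk}(z)>s$, then $z_j$ lies in an open interval $I$ with $|I|<\sigma$ and $\int_I\phi>s|I|$. For $t\in I$ we have $\sup_I\gamma\le2\gamma(t-\sigma)+2\gamma(t+\sigma)$. Consequently,

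$$\int_I\gamma\le\frac2s\int_I\bigl(\gamma(t-\sigma)+\gamma(t+\sigma)\bigr)\phi(t)\,dt.$$

Any compact set of such points $z_j$ is covered by finitely many of these intervals, with no point lying in more than two. Sum over the intervals, integrate over the other coordinates, and apply (7) with the two shifted means. This gives (8).

For general $T$, the smoothed maps converge almost surely at $z$ and at all the points $z+\rho e_j$ with $\rho\in\mathbb Q$. Fatou's lemma then gives (8).

*Step 3.* By (8), with probability at least $1-\delta$,

$$H:=\max_{j,k}H_{jk}(z)\le72N^2M/(\sigma\delta).$$

Let $z'$ and $\xi'\in G(z')$ be arbitrary, and put $v=\xi'+3z'-T(z)$. Take a rational number $\rho>2\sqrt N\|z'-z\|$. Choose $z''=z\pm\rho e_j$ so that $v^T(z''-z)\ge\rho\|v\|/\sqrt N$. Monotonicity between $z'$ and $z''$ gives

$$\frac{\rho\|v\|}{2\sqrt N}\le v^T(z''-z')\le(T(z'')-T(z))^T(z''-z')\le\sqrt NH\rho\cdot\frac{3\rho}2.$$

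Letting $\rho$ decrease, we obtain $\|v\|\le6N^{3/2}H\|z'-z\|$. The case $z'=z$ shows that $G(z)=\{T(z)-3z\}$. Hence

$$\|\xi-\xi'\|\le(6N^{3/2}H+3)\|z-z'\|.\qquad\square$$

### 5.2 An auxiliary problem

Order the rows so that $w_1\ge\cdots\ge w_m$. Fix $\Gamma\ge1$ and $0<\eta\le1$, and put $\Lambda=2\Gamma^2/\eta$. Let $\psi$ be a convex function whose derivative $\psi'(t)$ is the point of $[-\Gamma,\Gamma]$ nearest to $t$. Write $\hat x=[x;-1]$, so that $\|\hat x\|\le\sqrt2$ on $X$.

Let $j$ be a row of layer $i$. Put

$$U=[A_1;\ldots;A_{i-1}],\qquad f(x)=\sum_{l}\frac{w_l}{2w_j}\,r_l(x)^2,$$

where $l$ runs over the other rows of layer $i$. The matrix $U$ is empty when $i=1$. For a parameter $z=[u;\hat a]$ with $\hat a=[a;\beta]\in\Re^{n+1}$, consider

$$\min_{x\in X}\ f(x)+\psi(\hat a^T\hat x)+\Lambda\|u-Ux\|. \tag{9}$$

Put $\rho=\psi'(\hat a^T\hat x)$. A point $x\in X$ solves (9) if and only if some subgradient $\lambda$ of $\Lambda\|\cdot\|$ at $u-Ux$ satisfies

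$$(\nabla f(x)+\rho a-U^T\lambda)^T(y-x)\ge0\qquad(y\in X). \tag{10}$$

Let $G_j(z)$ be the set of all vectors $[\lambda;-\rho\hat x]$ that arise in this way. It is nonempty, and its elements have norm at most $\Lambda+\sqrt2\Gamma\le2\Lambda$. The data of (1) correspond to the parameter

$$\zeta_j=[b_1;\ldots;b_{i-1};a_j;\beta_j].$$

**Lemma 5.2** *The map $G_j$ satisfies (6).*

Proof. Take two parameters, and mark the objects belonging to the second with primes. Add the two inequalities (10), and use the monotonicity of $\nabla f$ and of the subgradients of the norm. This gives

$$(\rho\hat a-\rho'\hat a')^T(\hat x-\hat x')\le(\lambda-\lambda')^TU(x-x')\le(\lambda-\lambda')^T(u-u').$$

Put $\alpha=\hat a-\hat a'$. By expansion, the left-hand side equals

$$\alpha^T(\rho\hat x-\rho'\hat x')+(\rho-\rho')(\hat a^T\hat x-\hat a'^T\hat x')-(\rho-\rho')\,\alpha^T(\hat x+\hat x').$$

The middle term is at least $(\rho-\rho')^2$, because $\psi'$ is nondecreasing and $1$-Lipschitz. Hence

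$$(\xi-\xi')^T(z-z')\ge(\rho-\rho')^2-(\rho-\rho')\,\alpha^T(\hat x+\hat x')\ge-\tfrac14\bigl(\alpha^T(\hat x+\hat x')\bigr)^2\ge-2\|\alpha\|^2.\quad\square$$

Let $K_k=\{(a_1^Tx,\ldots,a_k^Tx):x\in X\}\subseteq\Re^k$. We call the data *regular* if

$$\sqrt2\,\|[A,b]\|\le\Gamma\qquad\text{and}\qquad\mathrm{dist}\bigl((\beta_1,\ldots,\beta_k),\partial K_k\bigr)>\eta\quad(k=1,\ldots,m).$$

Here $\partial K_k$ is the boundary in $\Re^k$. For regular data, $\|Ax-b\|\le\Gamma$ on $X$.

**Lemma 5.3** *Suppose that the data are regular, $g^2\ge2\Lambda/\eta$ and $x_W\ne x_L$. Then there are a row $j$, a parameter $z'$, and vectors $\xi\in G_j(\zeta_j)$ and $\xi'\in G_j(z')$ such that*

$$\|z'-\zeta_j\|\le\frac{5\sqrt m\,\Gamma^2}{\eta g^2},\qquad\|x_W-x_L\|\le\frac{3\sqrt m}{\eta}\,\|\xi-\xi'\|.$$

Proof. Since $x_W\ne x_L$, we have $b\notin AX$. Let $k$ be the least index with $(\beta_1,\ldots,\beta_k)\notin K_k$. By regularity, $K_{k-1}$ contains the ball of radius $\eta$ about $(\beta_1,\ldots,\beta_{k-1})$, and

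$$r_1(x)^2+\cdots+r_k(x)^2\ge\eta^2\qquad(x\in X). \tag{11}$$

Let $i$ be the layer containing row $k$. Put $U=[A_1;\ldots;A_{i-1}]$ and $u=[b_1;\ldots;b_{i-1}]$.

We first bound the multipliers. For each $x\in\{x_W,x_L\}$ there is $\mu\in\Re^m$ with

$$\mu^TA(y-x)\ge0\qquad(y\in X). \tag{12}$$

For $x_W$, take $\mu=W(Ax_W-b)$. The point $x_L$ minimizes $F_i$ subject to $x\in X$ and $Ux=u$, and $u$ is interior to $UX$. So for $x_L$ we can take Lagrange multipliers on the earlier layers, $W_i(A_ix_L-b_i)$ on layer $i$, and zero on the later layers.

In both cases, $\mu_lr_l(x)\ge0$ for $l<k$ and $|\mu_l|\le w_k|r_l(x)|$ for $l\ge k$. Put $\bar\mu=(\mu_1,\ldots,\mu_{k-1})$. If $\bar\mu\neq0$, choose $y\in X$ whose first $k-1$ residuals form the vector $-\eta\bar\mu/\|\bar\mu\|$. Then (12) gives $0\le-\eta\|\bar\mu\|+2w_k\Gamma^2$. Thus

$$\|\bar\mu\|\le\Lambda w_k. \tag{13}$$

The weights $w_l$ of the earlier layers are at least $g^2w_k$. Hence (13) implies

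$$\|Ux_W-u\|\le\Lambda/g^2\le\eta/2.$$

By (11), some row $j\le k$ of layer $i$ has a residual $\rho'=r_j(x_W)$ with $|\rho'|\ge\eta/(2\sqrt m)$. We use this row. Note that $w_j\ge w_k$.

Divide (12) by $w_j$, and let $-\lambda$ be the part of $\mu/w_j$ on the earlier layers. By (13), $\|\lambda\|\le\Lambda$, so $\lambda$ is a subgradient of $\Lambda\|\cdot\|$ at $0$. For $x_L$ we obtain exactly (10) at the parameter $\zeta_j$. Therefore

$$\xi=[\lambda;-\rho\hat x_L]\in G_j(\zeta_j),\qquad\rho=r_j(x_L).$$

For $x_W$, write $\lambda'$ for the corresponding vector. We obtain (10) with an additional gradient term $\theta$ contributed by the later layers, and $\|\theta\|\le\Gamma^2/g^2$. We absorb this term into row $j$ by setting

$$u'=Ux_W,\qquad a'=a_j+\theta/\rho',\qquad\beta'=\beta_j+\theta^Tx_W/\rho'.$$

Then $a'^Tx_W-\beta'=\rho'$ and $\rho'a'=\rho'a_j+\theta$. So $\xi'=[\lambda';-\rho'\hat x_W]$ belongs to $G_j(z')$ for $z'=[u';a';\beta']$. Moreover,

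$$\|z'-\zeta_j\|\le\frac\Lambda{g^2}+\frac{\sqrt2\|\theta\|}{|\rho'|}\le\frac{5\sqrt m\,\Gamma^2}{\eta g^2}.$$

Finally,

$$|\rho'|\,\|x_W-x_L\|\le\|\rho'x_W-\rho x_L\|+|\rho'-\rho|\le\sqrt2\,\|\xi-\xi'\|,$$

which gives the second bound. □

### 5.3 The main theorem

**Lemma 5.4** *Let $K\subseteq\Re^k$ be compact and convex, and let $y$ be $\sigma$-Gaussian. Then*

$$\Pr(\mathrm{dist}(y,\partial K)\le\eta)\le3k^{3/2}\eta/\sigma.$$

Proof. Let $K'$ be the closed $\eta$-neighborhood of $K$, and suppose that $\mathrm{dist}(y,\partial K)\le\eta$. Then $y\in K'$. A unit outer normal of $K$ at a nearest boundary point has an entry of absolute value at least $k^{-1/2}$. Hence one of the $2k$ points $y\pm3\sqrt k\,\eta e_j$ lies outside $K'$.

For a fixed $j$ and sign, this confines $y_j$, given the other coordinates, to an interval of length at most $3\sqrt k\,\eta$. The density of $y_j$ is at most $1/(\sqrt{2\pi}\sigma)$, and a union bound proves the lemma. □

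These lemmas combine to give our main result.

**Theorem 5.1** *Let $X$ be any nonempty closed convex subset of the unit ball of $\Re^n$, and let $m\ge n$. Fix a layering and positive diagonal matrices $\bar D_1,\ldots,\bar D_p$. Let $[A,b]$ be $\sigma$-Gaussian with $0<\sigma\le1$, and suppose that each row of its mean has norm at most one.*

*Then, with probability at least $1-\delta$, the following holds for all $t_1,\ldots,t_p>0$ simultaneously. If the weights $D_i=t_i\bar D_i$ have gap $g\ge1$, then*

$$\|x_W-x_L\|\le\frac{c\,m^{15}}{\sigma^4\delta^5}\cdot\frac1{g^2}, \tag{14}$$

*where $c$ is an absolute constant.*

Proof. The matrix $A$ has full column rank almost surely. One ordering of the rows serves for all admissible $t_1,\ldots,t_p$, and the maps $G_j$ do not depend on these scalars.

The standard tail bound for the norm of a Gaussian matrix [4] gives $\mathbf E\|[A,b]\|^4\le cm^2$. Choose

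$$\Gamma^4=c\,m^2/\delta,\qquad\eta=\sigma\delta/(9m^{5/2}),$$

with $c$ sufficiently large. Apply Markov's inequality to $\|[A,b]\|^4$, and apply Lemma 5.4 to each $K_k$ conditionally on $A$. It follows that the data are regular with probability at least $1-2\delta/3$.

The map $G_j$ is determined by the rows of $A$ in the earlier layers and by the other rows of $[A,b]$ in the layer of $j$. The vector $\zeta_j$ is independent of these and has dimension at most $2m$. By Lemma 5.2, we may apply Lemma 5.1 conditionally, with $M=2\Lambda$ and failure probability $\delta/(3m)$. So, with probability at least $1-\delta/3$,

$$\|\xi-\xi'\|\le\frac{c\,m^{9/2}\Gamma^2}{\eta\sigma\delta}\,\|z'-\zeta_j\|$$

for all $j$, all $z'$, and all $\xi\in G_j(\zeta_j)$ and $\xi'\in G_j(z')$.

Suppose that both events occur. If $g^2\ge2\Lambda/\eta$, Lemma 5.3 yields

$$\|x_W-x_L\|\le\frac{c\,m^{11/2}\Gamma^4}{\eta^3\sigma\delta\,g^2}.$$

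If $g^2<2\Lambda/\eta$, the same inequality holds because its right-hand side exceeds the diameter of $X$. Substituting the values of $\Gamma$ and $\eta$ gives (14). □

The power of $g$ in (14) is optimal. Take $X=[-1,1]$, two rows with mean zero, and $(D_1,D_2)=(g,1)$. With probability $1/2$ we have $|\beta_1|<|a_1|$. In that case $g^2(x_W-x_L)$ tends to $-a_2r_2(x_L)/a_1^2$, which is almost surely nonzero. We have not tried to optimize the powers of $m$, $\sigma$ and $\delta$.

Theorem 5.1 compares the two solutions of the same perturbed instance, and it makes no claim about their distance from the unperturbed solutions. The exceptional event may depend on $X$ and the $\bar D_i$, although the bound on its probability does not. Example 2.1 shows that perturbing $b$ alone would not suffice.
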